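\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\done}{\hfill\rule{6pt}{6pt}\medskip}
\newcommand{\idSl}{\mathit{idSl}}

\begin{document}
\title{Size-Independent Latency Bounds for AVB Traffic in Tree TSN Networks using Two or Three Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Time-Sensitive Networking (TSN) serves Audio-Video-Bridging (AVB) traffic with the Credit-Based Shaper (CBS), which keeps one queue and one credit per class. Flows that share a queue pass their bursts to each other, and with a single class the worst-case delay is unbounded even over tree networks. We prove that, on trees, a second class is enough to stop this cascade. We assume unicast flows, exclusive gating, the standard credit behavior, ideal clocks and an offline configuration. Suppose that each port carries at most $N$ flows and that the class of a flow can be chosen at each port. Then two classes give per-hop latency and backlog bounds that are polynomial in $N$ and independent of the size and shape of the tree and of the route lengths, at loads up to half of the smallest usable port capacity. Three classes do so at full load. If each flow must keep one class, two classes still give size-independent bounds at full load, now polynomial in $N$ and the maximum route length. With spare capacity, three classes give a latency bound that is polynomial in the maximum route length and independent of $N$. Conversely, one class can have delays exponential in the depth of the tree, at arbitrarily low load and for every choice of idle slopes. No fixed number of classes removes both $N$ and the route length from the per-hop bounds.
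\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{witched} Ethernet carries real-time traffic in vehicles, factories and studios by means of the Time-Sensitive Networking (TSN) mechanisms of IEEE 802.1Q~\cite{Q}. In the TSN/GCL+CBS architecture, Scheduled Traffic (ST) is sent in windows set by Gate-Control Lists (GCLs). Audio-Video-Bridging (AVB) traffic is served by the Credit-Based Shaper (CBS), and Best-Effort (BE) traffic takes what is left. CBS is inexpensive because it shapes a class as a whole. For the same reason, a burst of one flow makes the other flows of its class bursty, and these disturb further flows downstream. This effect is called the burstiness cascade.

Network Calculus models of a CBS port were given by De Azua and Boyer~\cite{Azua} and refined by Mohammadpour et al.~\cite{Moh}. Zhao et al.~\cite{Zhao}, our starting point, derived service and shaping curves for any number of AVB classes with ST windows and the standard credit behavior. Their analysis takes the class of each flow as given and propagates bursts from port to port. The resulting bound for a flow therefore depends on the whole upstream network.

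Negative results suggest that this dependence is inherent. For FIFO aggregates with routes of $H$ hops and unrestricted fan-in, Charny and Le Boudec~\cite{Charny} obtained a topology-independent bound below utilization $1/(H-1)$. Above it, delays can be arbitrarily large~\cite{Charny,Bennett}. Boiger~\cite{Boiger} gave counterexamples to the latency target of AVB. Maile et al.~\cite{Maile} proved that the delay at a CBS port is unbounded over a recursive family of trees in which the interfering flows share a class.

The known remedies change the mechanism or restrict the traffic; see~\cite{Tutorial} for a recent account. Asynchronous Traffic Shaping keeps shaper state for every flow at every hop~\cite{Specht,LeB}, and Thomas et al.~\cite{Thomas} place regulators at selected ports to break cyclic dependencies. Cyclic queuing needs coordinated cycles. Admission control with delay budgets rejects flows when bursts become too large~\cite{Maile}. Sink trees, in which all flows have the same destination, have a tight FIFO analysis~\cite{Lenzini}.

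We ask what the multiple classes analyzed in~\cite{Zhao} can guarantee when the assignment of flows to classes is chosen well. We answer this for tree networks with arbitrary sources and destinations, which include every bridged network that forwards along one spanning tree. Let $N$ bound the number of flows per port and $H$ the number of ports per route. For unicast flows, exclusive gating and ideal clocks, the contributions are the following.
\begin{itemize}
\item With classes chosen per port, two classes give a per-hop bound that is independent of the tree and of $H$, at loads up to half of the smallest usable capacity. Three classes do so at full load (Theorem~\ref{t:main}). For fixed $N$, the latency of a flow is thus at most linear in its own hop count, as it is with one queue per flow.
\item With one fixed class per flow, as in~\cite{Zhao}, two classes give a bound polynomial in $N$ and $H$ at full load (Theorem~\ref{t:fixed}). With spare capacity and classes chosen per port, three classes give a bound polynomial in $H$ for any number of flows (Theorem~\ref{t:many}).
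\item One class gives no such bound, at any positive load and with any idle slopes (Theorem~\ref{t:one}). For any fixed number of classes, a per-hop bound that is independent of $H$ must grow polynomially with $N$ (Theorem~\ref{t:N}).
\end{itemize}
To our knowledge, these are the first size-independent guarantees for a constant number of CBS classes on arbitrary trees at a load that does not vanish as $H$ grows. They are scaling results, and their constants are large.

Sects.~\ref{s:model} and~\ref{s:port} describe the network and its ports, and Sect.~\ref{s:nc} fixes the Network Calculus conventions. Sect.~\ref{s:analysis} constructs the configurations and proves the upper bounds. Sect.~\ref{s:lower} proves the lower bounds, and Sect.~\ref{s:concl} concludes.

\section{System Model}\label{s:model}
The network is a finite tree whose leaves are end systems (ESes) and whose inner nodes are switches. Each link has rate $C$ and one output port in each direction. We root the tree at any switch. A port is an \emph{up port} if it sends towards the root, and a \emph{down port} otherwise.

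An AVB flow $f$ follows the path from one ES to another. Its route consists of up ports followed by down ports, and its highest node is its \emph{apex}. The source emits frames of size at most $l_f$, at least $p_f$ apart, and $\rho_f=l_f/p_f$ is the rate of $f$. All AVB and BE frames have size at most $L$. The \emph{load} of a port or a queue is the sum of the rates of its flows. Each port carries at most $N$ flows, and each route has at most $H$ ports.

The network starts empty with zero credits, and clocks are ideal. A frame enters its next queue when its transmission ends. A constant technical latency per switch only adds to the end-to-end bounds. Indeed, each port upstream of a given port has a unique path to it, so such latencies can be removed by shifting the time axis of each port.

A \emph{configuration with $k$ classes} assigns each flow, at each port of its route, to one of $k$ FIFO queues. It also gives each queue $q$ an idle slope $\idSl_q$. The assignment is \emph{fixed} if each flow has the same class at all its ports. An assignment that is not fixed needs a static table at each switch, such as the one provided by the internal priority values of per-stream filtering~\cite{Q}. In both cases the shaper state of a port consists of $k$ credits.

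\section{TSN/GCL+CBS Output Port}\label{s:port}
We use the port of~\cite{Zhao} in non-preemption mode with exclusive gating. The AVB and BE gates are closed during ST windows and open otherwise. An AVB queue is eligible if its credit is non-negative and its first frame can finish before the gates next close. Whenever the link is free and the gates are open, the eligible queue of highest priority transmits. If there is none, a BE frame may start, provided that it can finish before the closing.

The credit of $q$ is frozen while the gates are closed. While they are open, it changes at rate $\idSl_q-C$ if $q$ transmits. If $q$ does not transmit, the credit grows at rate $\idSl_q$ as long as $q$ is non-empty or the credit is negative. A positive credit is reset to zero when $q$ becomes empty; an arrival at that very instant prevents the reset. This is the standard behavior, in which the credit is not frozen during guard bands.

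The GCLs are periodic and may be unrelated at different ports. At port $h$, let $O(s,t)$ be the open time in $[s,t]$. Let $G(s,t)$ be the \emph{guard time}, i.e., the part of the open time that lies within $L/C$ before a closing. Denote their long-run fractions by $\phi_h>0$ and $\psi_h$. Choose $\omega$ such that, at all ports and for all $s\le t$,
\begin{equation}\label{e:gates}
|O(s,t)-\phi_h(t-s)|\le\omega,\quad G(s,t)\le\psi_h(t-s)+\omega .
\end{equation}
The longest GCL period is always a valid choice. Define
\[
C_h=(\phi_h-\psi_h)C,\quad r_q=\phi_h\,\idSl_q,\quad K=3C\omega+5L .
\]
We call $C_h$ the \emph{usable capacity} of $h$ and $r_q$ the \emph{rate} of its queue $q$. Without ST traffic, $C_h=C$, $r_q=\idSl_q$ and $K=5L$.

A configuration is \emph{admissible} if the rate of each queue is at least its load, and the rates at each port $h$ sum to at most $C_h$. A queue has an \emph{exact reservation} if its rate equals its load.

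\section{Network Calculus Background}\label{s:nc}
We follow~\cite{Book}. Let $A_q(t)$ and $D_q(t)$ be the total size of the frames that have entered and left $q$ strictly before $t$. The backlog is $Q_q=A_q-D_q$. The \emph{backlogged period of $t$} starts at the last instant $s\le t$ with $Q_q(s)=0$.

A stream with cumulative function $A$ has \emph{burst} $b$ at rate $\rho$ if $A(t)-A(s)\le b+\rho(t-s)$ for all $s\le t$. The burst of a flow $f$ always refers to the rate $\rho_f$. It is $l_f\le K$ at the source, and a delay of at most $d$ increases it by at most $\rho_f d$.

A queue has the strict service curve $[r_qt-K]^+$ if
\begin{equation}\label{e:service}
D_q(t)-D_q(s)\ge r_q(t-s)-K
\end{equation}
whenever $Q_q>0$ on $(s,t]$. It has the shaping curve $r_qt+K$ if, for all $s\le t$,
\begin{equation}\label{e:shaping}
D_q(t)-D_q(s)\le r_q(t-s)+K .
\end{equation}
If (\ref{e:service}) holds and the input has burst $b$ at a rate of at most $r_q$, the usual bounds for a FIFO queue are
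\begin{equation}\label{e:single}
\text{backlog}\le b+K,\qquad \text{delay}\le (b+K)/r_q .
\end{equation}
Also, by (\ref{e:service}), a backlog bound $B$ gives the delay bound $(B+K)/r_q$.

\section{Worst-case Analysis for AVB Traffic}\label{s:analysis}
\subsection{Size-Independent Bounds}

\begin{theorem}[Routes of any length]\label{t:main}
In each of the following cases there is an admissible configuration in which the backlog of every AVB queue is at most $B$.
\begin{enumerate}
\item[(i)] The load of every port $h$ is at most $C_h$. The configuration has three classes and exact reservations, and $B=35N^4K$.
\item[(ii)] The load of every port is at most $\frac12\min_hC_h$. The configuration has two classes, and $B=163N^6K$.
\end{enumerate}
Hence a flow $f$ that crosses $n$ ports has end-to-end latency at most $n(B+K)/\rho_f$.
\end{theorem}

\begin{theorem}[Fixed classes]\label{t:fixed}
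Let the load of every port $h$ be at most $C_h$. There is a fixed assignment to two classes such that, for all admissible idle slopes, the backlog of every AVB queue is at most $B=10N^3H^2K$. Hence every flow $f$ has latency at most $H(B+K)/\rho_f$.
\end{theorem}

\begin{theorem}[Any number of flows]\label{t:many}
Let every port have load at most $R$ and usable capacity at least $R+3\eta$, where $0<\eta\le R$. Let $p_{\max}=\max_fp_f$. There is an admissible configuration with three classes in which every flow has latency at most
\[
2^{13}(R/\eta)^4H^2\,(p_{\max}+HK/\eta).
\]
\end{theorem}

Each configuration splits the queues into groups of limited size and prevents a burst from passing through more than a few groups. The next two subsections analyze a queue and a group. Sect.~\ref{ss:long} then proves Theorem~\ref{t:main}, and Sect.~\ref{ss:blocks} proves Theorems~\ref{t:fixed} and~\ref{t:many}. The priority order of the classes plays no role.

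\subsection{Service and Shaping Curves of a Class}
The following lemma is a coarse form of the curves of~\cite{Zhao}, and its proof follows their credit argument. We need two features: $K$ does not depend on the idle slopes, and both curves have the same slope. The second relies on the standard credit behavior.

\begin{lemma}\label{l:port}
In an admissible configuration with at most three classes, every AVB queue satisfies (\ref{e:service}) and (\ref{e:shaping}).
\end{lemma}

\emph{Proof}: A frame starts with non-negative credit, so every credit is at least $-L$. Suppose that some credit at port $h$ is positive at time $t$. Let $s$ be the supremum of the earlier instants at which none is positive. Credits never jump upwards, so all of them are non-positive at $s$.

Throughout $(s,t]$, some non-empty queue has positive credit. With the gates open, the link can therefore be idle, or start a BE frame, only in guard time. Such a BE frame ends by the closing, so it lies entirely in guard time. At most one BE frame is in progress at $s$. Hence at least $C(O(s,t)-G(s,t))-L$ AVB bits are sent in $[s,t]$. The idle slopes sum to at most $(1-\psi_h/\phi_h)C$. By (\ref{e:gates}), the sum of the credits at $t$ is thus at most
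\[
C\Big(G(s,t)-\frac{\psi_h}{\phi_h}O(s,t)\Big)+L\le 2C\omega+L .
\]
So each credit stays in $[-L,\,2C\omega+3L]$.

Now let $q$ send $X$ bits in an arbitrary interval $[s,t]$. Its credit changes by at most $\idSl_q\,O(s,t)-X$, with equality if $q$ is backlogged throughout (ignoring a reset at $t$). Further, $\idSl_q\,O(s,t)$ is within $C\omega$ of $r_q(t-s)$, and $X$ is within $L$ of $D_q(t)-D_q(s)$. The errors add up to $(2C\omega+4L)+C\omega+L=K$. \done

In particular, a flow that is alone in a queue with an exact reservation leaves with burst $K$, whatever its burst was before. We call such a queue a \emph{regulator}.

\subsection{Bounding the Backlog in a Group of Queues}
A \emph{group} consists of a set of queues, at most one per port, and a set of \emph{segments}. A segment $g$ is a stream of frames that crosses queues of the group at consecutive ports of a path. It has burst $b_g$ at rate $\rho_g$ on entering the first of them. Segments that share a queue have no frame in common. Usually a segment is a flow on a part of its route.

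Let $\lambda_q$ be the total rate of the segments that cross $q$. We call $q$ \emph{closed} if all its traffic belongs to segments and $r_q\ge\lambda_q$. Its \emph{cost} is then $\kappa_q=K\lambda_q/r_q\le K$. Every other queue of the group must have a known backlog bound, which is its cost $\kappa_q$. Put
\[
W=\sum_g b_g+\sum_q\kappa_q .
\]
The next lemma says that each burst is paid once in a group. Its technique of tracing backlogged periods backwards is standard~\cite{TG,Schmitt,Bouillard}.

\begin{lemma}\label{l:group}
(a) Every closed queue has backlog at most $W$. Every segment has burst at most $W$ after each of its queues.

(b) Suppose that the $n$ queues of a segment are closed and satisfy $r_q\ge\lambda_q+\eta$, where $\eta>0$. Then its total delay in them is at most $(W+nK)/\eta$.
\end{lemma}

\emph{Proof}: Let $A_g$ be the input of segment $g$ and $D_{g,q}$ its output from $q$. Define
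\[
E_g(t)=b_g+\inf_{s\le t}\{A_g(s)+\rho_g(t-s)\}.
\]
Then $A_g\le E_g\le A_g+b_g$, and $E_g(t)-E_g(s)\le\rho_g(t-s)$ for $s\le t$. Let $Y_q$ be the sum of the non-negative functions $E_g-D_{g,q}$ over the segments that cross $q$. Let $b(q)$ be the total burst of the segments that start at $q$. Write $q'\to q$ if some segment goes directly from $q'$ to $q$. At all times,
\begin{equation}\label{e:Y}
Y_q\le Q_q+b(q)+\sum_{q'\to q}Y_{q'} .
\end{equation}
If $q$ is closed and the backlogged period of $t$ starts at $s$, then (\ref{e:service}) gives
\[
Y_q(t)-Y_q(s)\le\lambda_q(t-s)-[r_q(t-s)-K]^+\le\kappa_q .
\]
Apply (\ref{e:Y}) at $s$ if $q$ is closed, and at $t$ otherwise. By induction along the acyclic relation $\to$, we get $Y_q\le W_q$, where
\[
W_q=\kappa_q+b(q)+\sum_{q'\to q}W_{q'} .
\]
A chain of arrows never reverses direction on a link, so it follows a simple path of the tree. The group has at most one queue per port, so two queues are joined by at most one chain. Unfolding the recursion therefore counts each cost and each burst at most once, and $W_q\le W$.

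Part (a) follows, because $Q_q\le Y_q$ for closed $q$, and because
\[
D_{g,q}(t)-D_{g,q}(s)\le E_g(t)-E_g(s)+Y_q(s)
\]
for every segment $g$ that crosses $q$.

For (b), let a frame enter the queues $q_1,\dots,q_n$ at time $t_0$ and leave $q_i$ at $t_i$. We claim that
\begin{equation}\label{e:tag}
Y_{q_i}(t)+\eta[t-t_0]^+\le W_{q_i}+iK\quad\text{for }t\le t_i .
\end{equation}
The frame is in $q_i$ during $(t_{i-1},t_i]$, so the backlogged period of $t$ starts at some $s\le t_{i-1}$. By (\ref{e:service}), the left side of (\ref{e:tag}) grows by at most $K$ from $s$ to $t$. Now apply (\ref{e:Y}) at $s$. If $i=1$, then $[s-t_0]^+=0$. If $i>1$, use (\ref{e:tag}) for $q_{i-1}$. For all other predecessors use $Y_{q'}\le W_{q'}$. This proves the claim, and $i=n$, $t=t_n$ gives (b). \done

\subsection{Configuration for Routes of Any Length}\label{ss:long}
\emph{Proof of Theorem~\ref{t:main}}: At each port we label every flow \emph{fresh}, \emph{stale} or \emph{selected}. At most one flow per port is selected, and a port with a selected flow is \emph{regulating}. Roughly, a flow is fresh after its source or a regulator, then becomes stale, and is then selected for the next regulator.

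In case (i), each label has its own queue with an exact reservation, which is admissible. In case (ii) we do the same, except that the fresh and stale flows of a regulating port share a \emph{common queue}, whose rate is specified below. In both cases the queue of a selected flow is a regulator.

\smallskip\emph{Step 1: Labels at up ports.} The children of an up port are the up ports that enter the node it leaves. Working away from the root, we mark some up ports as \emph{heads} and define a subset $U(h)$ of the flows of each up port $h$.
\begin{enumerate}
\item A port that enters the root is a head, with $U(h)=\emptyset$.
\item A port $h$ is regulating if it is not a head, its parent is not regulating, and all flows of $U(h)$ come from one child of $h$. In that case any one flow of $U(h)$ is selected. At every port, the unselected flows of $U(h)$ are fresh and the flows outside $U(h)$ are stale.
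\item Let $c$ be a child of $h$. If $c$ carries flows that are fresh at $h$, they form $U(c)$. Otherwise $c$ is a head, and $U(c)$ consists of the flows of $c$ that continue to $h$ and are stale there.
\end{enumerate}
Note that $U(h)\neq\emptyset$ unless $h$ is a head, so the selection is possible. A regulating port has no regulating child, and at most one of its children is not a head.

A \emph{cell} consists of a head $z$ and the descendants reached from it without meeting another head. Let $m=|U(z)|$. If $m=0$, the cell is $\{z\}$. Otherwise we claim that it has at most $3m$ ports.

Going down in the cell, the sets $U(h)$ arise from $U(z)$ by splitting and by deleting selected flows. So the cell has $\mu\le m$ regulating ports. Each remaining port $h\ne z$ is of one of three kinds.
\begin{itemize}
\item It is a child of a regulating port. There are at most $\mu$ of these.
\item It is the port of an ES. There are at most $m-\mu$ of these, since their sets $U(h)$ are non-empty, disjoint, and contain no flow selected in the cell.
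\item The set $U(h)$ splits among several children. There are at most $m-1$ of these.
\end{itemize}
The total is at most $1+2\mu+(m-\mu)+(m-1)\le3m$.

\smallskip\emph{Step 2: Common queues at up ports, in case (ii).} Give the common queue of a regulating port $h$ the sum of the rates of the queues that feed it. This covers its load.

The feeding queues have exact reservations, because no child of $h$ is regulating. If a child $c$ is a head, the flows that go from $c$ to the common queue are precisely $U(c)$. They form the entire fresh queue of $c$, so no rate is wasted on $c$. Thus the heads and the regulator of $h$ together account for at most the load of $h$. The one possible other child accounts for at most its own load. The rates at $h$ therefore sum to at most $C_h$.

At most $N-1$ queues feed the common queue. By (\ref{e:shaping}) and (\ref{e:single}), its backlog is at most $NK$, \emph{whatever the bursts of the individual flows are}. This is why fresh and stale flows can share it.

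\smallskip\emph{Step 3: Backlog at up ports.} Fix a cell $Z$. Its \emph{child cells} are the other cells whose heads are children of ports of $Z$. Form a group from the queues that hold stale flows in $Z$ and the queues that hold fresh flows in its child cells.

Take a flow that is stale somewhere in $Z$ and trace its route backwards. By rule 3, it stays stale until we reach its source or the head of a child cell. In that cell it is fresh until we reach its source or a port where it is selected. So it forms one segment, which starts at a source or just after a regulator and has burst at most $K$. Conversely, every flow that is fresh in a child cell is stale in $Z$. Hence every queue of the group is closed, except possibly the common queues. Every cost is at most $\chi$, where $\chi=K$ in case (i) and $\chi=NK$ in case (ii).

The cell $Z$ has at most $3N$ ports, so there are at most $3N^2$ segments. The sets $U(z)$ at the heads of the child cells are disjoint sets of these flows. By Step 1, the group has at most $3N+9N^2\le12N^2$ queues. Lemma~\ref{l:group}(a) applies with
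\[
W\le W_1:=15N^2\chi .
\]
Every queue at an up port, other than a regulator, belongs to such a group. So every flow has burst at most $W_1$ after each of its up ports. By (\ref{e:single}), the regulators at up ports have backlog at most $W_1+K$, and all other queues there have backlog at most $W_1$.

\smallskip\emph{Step 4: Labels at down ports.} The parent of a down port is the down port that enters the node it leaves. Divide the down ports by depth into \emph{bands} of $2N$ consecutive levels, and number the positions in each band $1,\dots,2N$.

A flow is \emph{old} at a down port $h$ if it comes from the parent of $h$ and either $h$ has position $1$ or the flow is stale at that parent. If $h$ has an even position and carries old flows, one of them is selected. At every down port, the unselected old flows are stale and the flows that are not old are fresh.

Along a downward path in a band, the set of stale flows starts with at most $N$ members. It never gains a member, and it loses one at each even position until it is empty. So no flow is stale at position $2N$. Also, a flow that is fresh at $h$ comes from an up port, comes from a regulator, or was fresh at the parent of $h$ in the same band.

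In case (ii), the parent of a regulating port $h$ has an odd position, so it has a stale queue with an exact reservation. Give the common queue of $h$ the rate of that queue plus the rates of the flows that are fresh at $h$. This covers its load. The rates at $h$ sum to at most the load of $h$ plus the load of its parent, which is at most $C_h$. Together with Step 2, this shows that the configuration is admissible.

\smallskip\emph{Step 5: Common queues at down ports, in case (ii).} Fix a path $P$ from the root to a leaf, and a band. Form a group from the fresh queues and the common queues of $P$ in that band. There are at most $2N$ of them.

Each flow gives one segment, on the ports where it is fresh. There are at most $2N^2$ such segments, each with burst at most $W_1$. At each of the at most $N$ common queues, regard all the stale traffic as one further segment that crosses only this queue. By (\ref{e:shaping}), it has burst $K$ at the rate of the parent's stale queue. All queues are now closed. Hence the backlog of a common queue is at most
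\[
2N^2W_1+3NK\le33N^5K .
\]

\smallskip\emph{Step 6: Backlog at down ports.} Fix $P$ and a band again. Form a group from the queues of $P$ that hold fresh flows in this band and those that hold stale flows in the next band.

A flow that is stale on $P$ in the next band was fresh or selected at position $2N$ of this band. So each flow concerned uses one of the at most $2N$ ports of $P$ in this band, and it forms one segment. That segment starts after an up port or a regulator. There are at most $2N^2$ segments, each with burst at most $W_1$, and at most $4N$ queues. In case (i) all queues are closed. In case (ii) all costs are at most $33N^5K$, by Step 5. Therefore
\begin{align*}
W&\le30N^4K+4NK\le34N^4K&&\text{in case (i)},\\
W&\le30N^5K+132N^6K\le162N^6K&&\text{in case (ii)}.
\end{align*}
Every queue at a down port, other than a regulator, belongs to such a group. A selected flow was stale at the preceding port, so its regulator has backlog at most $W+K$. All backlogs are thus at most $B$. Finally, the delay of $f$ in a queue $q$ is at most $(B+K)/r_q\le(B+K)/\rho_f$. \done

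\subsection{Configurations without Regulators}\label{ss:blocks}
The remaining two configurations cut the tree into blocks and alternate two classes between the levels of blocks. This idea comes from the use of tree-partitions to two-color graphs with small monochromatic components~\cite{DO,ADOV}.

Fix $\delta\ge0$. For links $e$ and $e'$, let $w(e,e')$ be the total rate of the flows that use both, in either direction. The \emph{block} with top link $e$ consists of $e$ and the links $e'$ below it with $w(e,e')>\delta$. It is connected, since $w(e,e')$ cannot increase as $e'$ moves down. Each link at the root is the top of a block. So is each link that lies directly below a block and is not in it.

A node belongs to the block of the link above it. The root forms an extra block without links. The parent of a block is the block that contains the upper node of its top link, so the blocks form a tree.

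The \emph{home} of a flow is the block of its apex. The flow is \emph{near} on the links of its home and of the children of its home, and \emph{far} on its other links. Where it is near, it gets class 1 or 2 according to the parity of the depth of its home. Where it is far, it gets class 3.

\begin{lemma}\label{l:blocks}
All flows in a queue of class 1 or 2 have the same home. Each queue of class 3 has load at most $\delta$. A block has at most $2NH$ links if $\delta=0$. It has at most $\max\{1,2RH/\delta\}$ links if $\delta>0$ and all port loads are at most $R$.
\end{lemma}

\emph{Proof}: A flow that is near on a link of a block $Z$ has home $Z$ or the parent $Z'$ of $Z$, and these have different parities. A flow that is far on this link uses the top links $e$ of $Z$ and $e'$ of $Z'$. Since $e\notin Z'$, we have $w(e',e)\le\delta$.

At most $2N$ flows use a top link $e$, and each uses at most $H$ links. This gives the bound for $\delta=0$. These flows have total rate at most $2R$, so $\sum_{x}w(e,x)\le2RH$, where $x$ ranges over all links. If the block is not just $\{e\}$, each of its links contributes more than $\delta$ to this sum. \done

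\emph{Proof of Theorem~\ref{t:fixed}}: Take $\delta=0$. No flow is ever far, so the assignment is fixed and uses two classes.

Consider a queue at port $h$ whose flows have home $Z$. In the rest of the proof we consider only flows with home $Z$. Let $F$ contain those that use a link of $Z$. If $h$ lies in a child block, add to $F$ those that cross its top link in the direction of $h$. By Lemma~\ref{l:blocks}, $|F|\le4N^2H+N\le5N^2H$.

Form a group from the queues used by flows with home $Z$ at the following ports:
\begin{itemize}
\item the ports of $Z$;
\item the up ports of each child block whose top link is crossed upwards by a flow of $F$;
\item if $h$ is a down port of a child block, the down ports of that block.
\end{itemize}
The group contains the given queue. If a flow uses one of these ports, all earlier ports of its route are among them as well. So every segment starts at a source, and every queue is closed.

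Each child block in the second item contributes at most $N$ flows, at least one of which is in $F$. Hence there are at most $5N^3H$ segments and $5N^3H^2$ queues. Lemma~\ref{l:group}(a) gives the bound $10N^3H^2K$. \done

\emph{Proof of Theorem~\ref{t:many}}: Let $\gamma=R/\eta\ge1$ and $\delta=\eta/(2H)$. Give each queue a rate equal to its load plus $\eta$. This is admissible. A block has at most $4\gamma H^2$ links.

Each route has five consecutive stages, some of which may be empty: far and upwards, upwards in a child of its home, in its home, downwards in a child of its home, and far and downwards. Each queue carries flows in only one stage. Suppose that all flows have accumulated a delay of at most $J-p_{\max}$ before some stage, where
\[
J\ge J_0:=p_{\max}+HK/\eta .
\]
Then each flow $f$ enters the stage with burst at most $\rho_fJ$. For the first stage we can take $J=J_0$.

In a far stage, the delay at each port is at most $d=J/H+2K/\eta$. Indeed, if this holds at all upstream ports of the stage, then (\ref{e:single}) bounds the delay by
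\[
\frac{\delta(J+Hd)+K}{\eta}=d .
\]
Since $Hd\le3J$, we can continue with $4J$ in place of $J$.

In a near stage, form one group from the queues of that stage in each block. All of them are closed. The segments have total rate at most $\theta\eta$, where $\theta=\gamma$ in the second and fourth stages, because they all cross one port of the top link. In the third stage we can take $\theta=2\gamma\cdot4\gamma H^2$.

The bursts sum to at most $\theta\eta J$. The costs sum to at most $(K/\eta)\sum_q\lambda_q\le\theta HK\le\theta\eta J$. By Lemma~\ref{l:group}(b), the stage adds a delay of at most $(2\theta+1)J$, so we can continue with $4\theta J$.

The five factors multiply to
\[
4\cdot4\gamma\cdot32\gamma^2H^2\cdot4\gamma\cdot4=2^{13}\gamma^4H^2 ,
\]
which proves the theorem. \done

\section{Synthetic Worst Cases}\label{s:lower}
We test the limits of these bounds on two families of networks. The results of this section are proofs; we report no experiments.

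\subsection{One Class}
The first family follows the recursive constructions of~\cite{Charny,Bennett,Maile}. What we add is that the idle slopes may be chosen after the network is known. Thus neither tight shaping nor over-reservation can replace a second class.

\begin{theorem}\label{t:one}
Let $0<u\le1$, $M=\lceil48/u\rceil$, $m=\lceil16/u\rceil$ and $p=(M+1)L/(uC)$. For every $i\ge0$ there is a tree of diameter $O(m(i+1))$, without ST or BE traffic, with the following properties. All flows have frame size $L$ and frame interval $p$. The port loads are at most $uC$, and one can take $N=M+1$ and $H=m+3$. In every admissible configuration with one class, a frame can be delayed by at least $2^iup/4$ at a single port.
\end{theorem}

\emph{Proof}: We define trees $T_i$, each with a \emph{main flow} that leads to an \emph{exit node}. The tree $T_0$ is an ES linked to its exit. In $T_{i+1}$, the main flow goes from a new ES through switches $v_1,\dots,v_{m+1}$, the last of which is the exit. Call the port from $v_j$ to $v_{j+1}$ \emph{station $j$}.

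For each $j\le m$, attach $M$ copies of $T_i$ by identifying their exits with $v_j$. Their main flows, called \emph{cross flows}, continue through station $j$ to a new ES attached to $v_{j+1}$. The network of the theorem is $T_{i+1}$, with a destination ES for its main flow. Each station has load $uC$, so its rate lies in $[uC,C]$. Recall that $K=5L$ here.

Let $V=2^iL$ and $w=12V/(uC)$. We claim that, for all admissible slopes, the sources of $T_i$ can behave so that its main flow sends exactly $2^i$ frames, all of which reach the exit in an interval of length $w$. This is trivial for $i=0$. Assume it for $i$, and let $X=MV$. The rate $r$ of any station satisfies
\begin{equation}\label{e:w}
\frac{2V+2K}{r}\le w\le\frac{X}{4C}.
\end{equation}

Let the main flow of $T_{i+1}$ emit $2^{i+1}$ frames at times $0,p,2p,\dots$. They reach station 1 strictly after $a_0=0$. By (\ref{e:single}), the last one arrives at a time
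\[
z_0\le\frac{(2V+K)p}{L}\le\frac{7V(M+1)}{uC}\le m\,\frac{X}{2C}.
\]

Suppose that the main frames reach station $j$, of rate $r$, during $(a_{j-1},z_{j-1}]$. The copies of $T_i$ at this station share no port. So we can shift their scenarios in time so that all $X$ cross bits arrive during $[a_{j-1}-w,a_{j-1}]$. By (\ref{e:shaping}), the last cross frame leaves no earlier than
\[
a_j:=a_{j-1}-w+(X-K)/r .
\]
By FIFO, the main frames leave strictly after $a_j$. Let the last of them leave at $z_j$, and let the backlogged period of $z_j$ start at $s\le z_{j-1}$.

If $s\le a_{j-1}$, then (\ref{e:service}) and (\ref{e:w}) give
\[
z_j\le a_{j-1}+(X+2V+K)/r\le a_j+2w .
\]
Otherwise the cross frames have left by $s$, so $z_j\le z_{j-1}+(2V+K)/r$. By (\ref{e:w}), in both cases
\[
z_j-a_j\le\max\Big\{2w,\;z_{j-1}-a_{j-1}-\frac{X}{2C}\Big\}.
\]
Hence $z_m-a_m\le2w$, which proves the claim for $i+1$.

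In this scenario the last cross frame at station $j$ is delayed by at least
\[
a_j-a_{j-1}\ge\frac XC-2w\ge\frac{X}{2C}\ge\frac{2^iup}{4},
\]
as required. \done

\subsection{Many Flows on Long Routes}
The second family shows that the bounds of Theorem~\ref{t:main} must grow at least as $N^{1/3}K$ for any fixed number of classes.

\begin{theorem}\label{t:N}
Let $k,n\ge1$ and $\omega>0$. There is a tree with $N=2kn^3$, $H=n+1$, $K\le4C\omega$, port loads at most $C/4\le\frac12\min_hC_h$ and all frame intervals equal to $\omega$, with the following property. In every admissible configuration with $k$ classes, the total AVB backlog of some port can reach $(n/8-1)C\omega$.
\end{theorem}

\emph{Proof}: Join $N$ source ESes to a central switch by disjoint chains of $n$ ports each, and attach $N$ destination ESes to that switch. Each source has one flow to each destination, with frame size $L=C\omega/(4N)$. The $j$th port of each chain has the ST window $[(j-1)\omega,j\omega]$, repeated with period $(n+3)\omega$. There is no other ST traffic and no BE traffic. Then (\ref{e:gates}) holds, and so do the stated bounds on $K$ and the loads.

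Call a flow \emph{crowded} if each of its $n$ queues in its chain holds at least $n^2$ flows. A chain has at most $kn$ queues, so at most $kn^3=N/2$ of its flows are not crowded. Hence some destination has at least $N/2$ crowded flows, all in different chains. Let only these flows send, at times $0,\omega,\dots,(n-1)\omega$.

By induction on $j$, no frame leaves the $j$th port of a chain before $j\omega$. So none reaches the central switch before $n\omega$. During $[n\omega,(n+1)\omega]$ all gates are open and there is no guard time. Only one queue per chain port is in use, and its credit is at least $-L(1-\idSl_q/C)$. A frame at its head therefore leaves within $L/\idSl_q\le\omega/n^2$. Each chain has at most $n^2$ transmissions to make, so all frames reach the switch by $(n+1)\omega$.

The port to the destination thus receives at least $(N/2)nL=nC\omega/8$ bits in an interval in which it sends at most $C\omega$ bits. \done

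\section{Conclusion}\label{s:concl}
On tree networks with unicast flows, two is the smallest number of CBS classes for which latency can be bounded independently of the size of the network. When classes are chosen per port, the per-hop bound is also independent of the route lengths. This needs two classes up to half of the smallest usable capacity, and three classes suffice at full load. The shaper itself is unchanged.

The results have limits. The constants and exponents are not optimized, and for a network of ordinary size a numerical analysis such as that of~\cite{Zhao} should be expected to give much smaller bounds. The configurations use knowledge of all routes, so they do not settle the decentralized problem of~\cite{Maile}. Theorem~\ref{t:main} uses exact reservations and hence ideal clocks, whereas Theorems~\ref{t:fixed} and~\ref{t:many} allow spare rate in every queue. We have not determined whether two classes give a bound independent of the route lengths above half load, nor the true exponent of $N$.

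\end{document}
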